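# Duality for Bregman Distances on the Boundary of the Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a duality theorem for minimizing a Bregman distance under linear or conic constraints. It holds for every Legendre function that is strictly convex on its domain, with no constraint qualification and no assumption of continuity, coercivity or separability. Limiting models, and distances to them, are defined along the model family. We then give necessary and sufficient conditions for the theorem to take the classical form of Della Pietra, Della Pietra and Lafferty, with the Euclidean closure and one fixed extension of the distance, and we identify all closed convex domains on which that form is possible.

**Keywords:** Bregman distance, convex duality, Legendre functions, Pythagorean equality, faces of convex sets

## I. Introduction

Many estimation problems have two descriptions. One may look for the point closest to a default model among those satisfying given linear constraints, or for the member of a parametric family closest to the data. Maximum entropy and maximum likelihood form the best known pair. The two descriptions are hardest to reconcile when the solution lies on the boundary of the domain, since no finite parameter then represents it.

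Della Pietra, Della Pietra and Lafferty (2001) gave a duality theorem for Bregman distances intended to cover this case. It states that the feasible set meets the closure of the model family in one point, which satisfies a Pythagorean equality and solves both problems. One of their five assumptions is that the distance extends continuously to the boundary. As we recall in Section 2, this forces the domain to be open, and so excludes boundary solutions.

Later work has restricted either the position of the solution or the form of the function. Bauschke (2003) treats all Legendre functions, and conic constraints, provided the feasible set meets the interior of the domain. Csiszár and Matúš (2012) need no such qualification but work with separable functions, on general measure spaces; Rauh and Matúš (2020) discuss the finite case. Weis (2014a) proves complete Pythagorean and projection theorems for the von Neumann entropy, where the Euclidean closure can be too large (Weis & Knauf, 2012). Fujita (2023) obtains boundary Pythagorean theorems on Delzant polytopes. Pauwels (2023) shows that, for continuous Legendre functions on compact domains, Bregman's traditional continuity condition holds only on polytopes.

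In this paper we remove both restrictions in finite dimensions. There are four results.

1. Duality holds for every Legendre function that is strictly convex on its domain, when limiting models and distances to them are defined along the family. Strict convexity is needed only for uniqueness (Proposition 3.2).
2. One extension of the distance serves all families if and only if the function is essentially smooth on every line, including lines in the boundary (Proposition 4.1).
3. The Euclidean closure adds no spurious models if and only if the directional derivatives are upper semicontinuous. For continuous functions this is a condition on the domain alone, known as property (P) (Proposition 4.2). With the second result, this gives the exact scope of the original theorem (Proposition 4.5).
4. A closed convex set with nonempty interior carries a Bregman distance obeying the original theorem if and only if it has property (P). In particular, the positive semidefinite cone carries none (Proposition 5.2).

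Several ingredients are borrowed. Our closure is the Bregman analogue of the reverse information closure of Csiszár and Matúš (2003) and Weis (2014a). Lemma 3.3 is ordinary Fenchel duality. Property (P) originates in approximation theory (Brown, 1964; see also Reif, 1979; Balashov, 2002). Weis (2014b) related continuity of inference on compact domains to openness of linear maps, and Reif related openness to property (P); for compact domains, the sufficiency of (P) in the third result can be assembled from their work. The construction in Section 5 adapts smoothing by random perturbation (Hofbauer & Sandholm, 2002; Berthet et al., 2020).

Section 2 collects the convex analysis we need, and Section 3 proves the general duality theorem. Section 4 determines when it takes the classical form. Section 5 constructs distances on prescribed domains, and Section 6 concludes.

## II. Bregman Distances and Their Boundary Values

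We first fix notation and quote standard facts. We then consider restrictions to lines and faces, and examine the assumption of a continuous extension.

### A. Notation and Basic Definitions

Throughout, $\phi:\mathbb R^m\to(-\infty,\infty]$ is closed, proper and convex, with conjugate $\phi^*$. Its domain $\Delta$ has nonempty interior $\Delta^\circ$. The function is *essentially smooth* if it is differentiable on $\Delta^\circ$ and $|\nabla\phi|\to\infty$ along every sequence in $\Delta^\circ$ tending to a boundary point. It is *Legendre* if it is also strictly convex on $\Delta^\circ$. Continuity on $\Delta$ always means continuity relative to $\Delta$. We write $f'(q;d)\in[-\infty,\infty]$ for the one-sided directional derivative of a convex function $f$.

**Proposition 2.1.** (Rockafellar, 1970) *Let $f$ be closed, proper and convex.*

(a) (Theorem 26.1, Lemma 26.2) *$f$ is essentially smooth if and only if it has at most one subgradient at each point. In that case it has none at boundary points of its domain, and $\langle\nabla f(x+t(a-x)),a-x\rangle\to-\infty$ as $t\downarrow0$ for every boundary point $x$ and interior point $a$.*

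(b) (Theorem 26.5) *If $f$ is Legendre, then $\nabla f$ is a homeomorphism from $\operatorname{int}\operatorname{dom}f$ onto $\operatorname{int}\operatorname{dom}f^*$.*

(c) (Corollary 14.2.2) *If $0\in\operatorname{int}\operatorname{dom}f^*$, then the level sets $\{f\le c\}$ are compact.*

(d) (Corollary 7.5.1) *$f$ is continuous on each segment in its domain.*

(e) (Theorems 23.1, 23.6) *For $q\in\operatorname{dom}f$,*

$$-f'(q;-d)\le f'(q;d)=\lim_{\epsilon\downarrow0}\ \sup\{\langle v,d\rangle \mid f(q)+f^*(v)-\langle v,q\rangle\le\epsilon\}.$$

(f) (Theorems 8.5, 13.3) *The quantity $f^\infty(d)=\sup_{t>0}\,(f(q+td)-f(q))/t$ is the same for all $q\in\operatorname{dom}f$, and equals $\sup\{\langle v,d\rangle\mid v\in\operatorname{dom}f^*\}$.*

**Definition 2.2.** *For a proper convex function $f$ and $p,q\in\operatorname{dom}f$, let*

$$D_f(p,q)=f(p)-f(q)-f'(q;p-q)\ \in[0,\infty]. \tag{2.1}$$

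For Legendre $\phi$ and $q\in\Delta^\circ$ this is the usual Bregman distance. On $\Delta\times\Delta$ we call it the *radial extension*; the definition is standard (see Butnariu & Iusem, 2000). Since difference quotients are monotone, $D_f(p,q)=0$ exactly when $f$ is affine on $[p,q]$. Following Della Pietra et al. (2001), we put

$$\mathcal L_\phi(q,v)=\arg\max_{p\in\Delta}\big(\langle v,p\rangle-D_\phi(p,q)\big) \tag{2.2}$$

whenever there is a unique maximizer. For Legendre $\phi$ and $q\in\Delta^\circ$, this is the point $p\in\Delta^\circ$ with $\nabla\phi(p)=\nabla\phi(q)+v$, if there is one.

### B. Restrictions to Lines and Faces

The first result allows us to choose a default model with a prescribed slope in a given direction.

**Proposition 2.3.** *Let $\phi$ be Legendre and $d\ne0$. Then*

$$\{\langle\nabla\phi(q_0),d\rangle\mid q_0\in\Delta^\circ\}=I_d:=(-\phi^\infty(-d),\ \phi^\infty(d)). \tag{2.3}$$

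*For every $q\in\Delta$, all subgradients of $f(t)=\phi(q+td)$ lie in the closure of $I_d$.*

*Proof.* By Proposition 2.1(b), the left side of (2.3) is the image of $\operatorname{int}\operatorname{dom}\phi^*$ under $\langle\cdot,d\rangle$. It is thus an open interval, and Proposition 2.1(f) gives its endpoints. If $c\in\partial f(t)$, then $\pm c\le f(t\pm1)-f(t)\le\phi^\infty(\pm d)$. □

**Definition 2.4.** *The function $\phi$ is hereditarily smooth if $t\mapsto\phi(q+t(p-q))$ is essentially smooth on $\mathbb R$ for all distinct $p,q\in\Delta$. It is hereditarily Legendre if all these functions are Legendre; equivalently, if it is hereditarily smooth and strictly convex on $\Delta$.*

A *face* of $\Delta$ is a convex subset $G$ that contains every segment in $\Delta$ whose relative interior meets $G$. Every face satisfies $G=\Delta\cap\operatorname{aff}G$. Each $q\in\Delta$ lies in the relative interior of exactly one face $G_q$, which is the smallest face containing $q$ (Rockafellar, 1970, Section 18). We write $\phi_G$ for the restriction of $\phi$ to $\operatorname{aff}G$.

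**Proposition 2.5.** *The function $\phi$ is hereditarily Legendre if and only if $\phi_G$ is Legendre on $\operatorname{aff}G$ for every face $G$ of positive dimension. In that case $D_\phi(p,q)<\infty$ if and only if $p\in G_q$.*

*Proof.* Let $\phi$ be hereditarily Legendre. Suppose $\phi_G$ has distinct subgradients $v,v'$, parallel to $G$, at some $q$. Choose $p\in G$ with $\langle v-v',p-q\rangle\ne0$. The restriction to the line through $p$ and $q$ then has two subgradients at $q$, contrary to Proposition 2.1(a). So $\phi_G$ is essentially smooth, and it is strictly convex.

Conversely, suppose a line meets $\Delta$ in a nondegenerate interval, and let $q$ be a relative interior point of that interval. The line lies in $\operatorname{aff}G_q$ and meets the relative interior of $G_q$. Proposition 2.1(a), applied to $\phi_{G_q}$, shows that the restriction to the line is Legendre.

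For the last statement let $p\ne q$. By essential smoothness on the line, $\phi'(q;p-q)$ is finite exactly when $[p,q]$ can be prolonged beyond $q$ within $\Delta$. This is the condition $p\in G_q$. □

### C. The Continuous Extension

Della Pietra et al. (2001) assume the following.

- A1. $\phi$ is Legendre.
- A2. $\phi^*$ is finite everywhere.
- A3. The distance has a continuous extension $\Delta\times\Delta\to[0,\infty]$ vanishing exactly on the diagonal.
- A4. $\mathcal L_\phi$ has a continuous extension to $\Delta\times\mathbb R^m$.
- A5. The extended distance is coercive in its second argument.

The next observation is elementary; compare Lemma 1 of Pauwels (2023).

**Proposition 2.6.** *Assumptions A1 and A3 imply that $\Delta$ is open.*

*Proof.* Suppose $q\in\Delta\setminus\Delta^\circ$. For $p\in\Delta^\circ$, Proposition 2.1(a) and (d) give $D_\phi(p,q+t(p-q))\to\infty$ as $t\downarrow0$. A continuous extension is therefore infinite at $(p,q)$. Letting $p\to q$, it is infinite at $(q,q)$, contrary to A3. □

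Of the five assumptions we keep only A1.

## III. Duality

Let $K\subset\mathbb R^m$ be a closed convex cone, and let $K^+=\{v\mid\langle v,k\rangle\ge0\text{ for all }k\in K\}$. The main case is that of linear constraints given by an $m\times n$ feature matrix $F$. Then $K=\ker F^\top$, and $K^+$ is the range of $F$. Every subspace $K$ arises in this way.

**Definition 3.1.** *Let $\phi$ be Legendre, $p_0\in\Delta$ and $q_0\in\Delta^\circ$. The feasible set and the model family are*

$$\mathcal P=(p_0+K)\cap\Delta,\qquad \mathcal Q=\{q\in\Delta^\circ\mid\nabla\phi(q)-\nabla\phi(q_0)\in K^+\}. \tag{3.1}$$

*The Bregman closure of $\mathcal Q$ is*

$$\widehat{\mathcal Q}=\Big\{q\in\Delta\ \Big|\ \inf_{r\in\mathcal Q}D_\phi(q,r)=0\Big\}. \tag{3.2}$$

*For $p\in\Delta$ and $q\in\widehat{\mathcal Q}$, the distance along the family is*

$$D_{\mathcal Q}(p,q)=\lim_{\epsilon\downarrow0}\ \inf\{D_\phi(p,r)\mid r\in\mathcal Q,\ D_\phi(q,r)<\epsilon\}. \tag{3.3}$$

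For linear constraints, $\mathcal Q$ consists of the points $\mathcal L_\phi(q_0,F\lambda)$ that are defined. The number $D_{\mathcal Q}(p,q)$ is the least limiting loss on the data $p$ of models that approach $q$. These definitions use $D_\phi$ only on $\Delta\times\Delta^\circ$. We will see that they change nothing in the interior.

**Proposition 3.2.** *Let $\phi$ be Legendre, $p_0\in\Delta$, $q_0\in\Delta^\circ$ and $K=\ker F^\top$. Consider the following properties of a point $q_\star$:*

(1) $q_\star\in\mathcal P\cap\widehat{\mathcal Q}$;

(2) *$q_\star\in\widehat{\mathcal Q}$, and $D_{\mathcal Q}(p,q)=D_{\mathcal Q}(p,q_\star)+D_{\mathcal Q}(q_\star,q)$ for all $p\in\mathcal P$ and $q\in\widehat{\mathcal Q}$;*

(3) *$q_\star$ minimizes $D_\phi(\cdot,q_0)$ over $\mathcal P$;*

(4) *$q_\star$ minimizes $D_{\mathcal Q}(p_0,\cdot)$ over $\widehat{\mathcal Q}$.*

*Properties (1), (2) and (3) are equivalent, hold for at least one point, and imply (4). If $\phi$ is strictly convex on $\Delta$, or if $\mathcal P$ meets $\Delta^\circ$, then all four are equivalent and hold for exactly one point.*

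The proof rests on three lemmas, each valid for every cone $K$. Let $h=D_\phi(\cdot,q_0)$, with $h=\infty$ outside $\Delta$. This function differs from $\phi$ by an affine function, so it is Legendre and $D_h=D_\phi$. Since $\nabla h(q_0)=0$, we have $0\in\operatorname{int}\operatorname{dom}h^*$, and $h$ has compact level sets. Define

$$g(p)=\inf_{x\in p+K}h(x). \tag{3.4}$$

The infimum is attained whenever it is finite. The first two lemmas express $\widehat{\mathcal Q}$ and $D_{\mathcal Q}$ in terms of $g$, and the third compares the two minimization problems.

**Lemma 3.3.** *The function $g$ is closed, proper and convex, and*

$$\inf_{r\in\mathcal Q}D_\phi(p,r)=h(p)-g(p)\qquad(p\in\Delta). \tag{3.5}$$

*Hence $\widehat{\mathcal Q}=\{q\in\Delta\mid g(q)=h(q)\}$ and $\widehat{\mathcal Q}\cap\Delta^\circ=\mathcal Q$.*

*Proof.* The function $g$ is convex and $0\le g\le h$. Its level set $\{g\le c\}=\{h\le c\}-K$ is the sum of a compact set and a closed set, so $g$ is closed. Its conjugate is

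$$g^*(v)=\sup_{x\in\Delta,\,k\in K}\big(\langle v,x-k\rangle-h(x)\big),$$

which equals $h^*(v)$ on $K^+$ and $\infty$ elsewhere.

The gradient $\nabla h$ maps $\mathcal Q$ onto $V=K^+\cap\operatorname{int}\operatorname{dom}h^*$. For $r\in\mathcal Q$ and $v=\nabla h(r)$,

$$D_\phi(p,r)=h(p)+g^*(v)-\langle v,p\rangle. \tag{3.6}$$

Because $0\in\operatorname{int}\operatorname{dom}h^*$, every $v\in\operatorname{dom}g^*$ satisfies

$$tv\in V\ \ (0\le t<1),\qquad \lim_{t\uparrow1}g^*(tv)=g^*(v), \tag{3.7}$$

where the limit comes from Proposition 2.1(d). The infimum of (3.6) over $V$ is therefore $h(p)-g^{**}(p)=h(p)-g(p)$. This proves (3.5) and the description of $\widehat{\mathcal Q}$. Finally, a point $q\in\Delta^\circ$ minimizes $h$ on $q+K$ exactly when $\nabla h(q)\in K^+$. □

**Lemma 3.4.** *For $p\in\Delta$ and $q\in\widehat{\mathcal Q}$,*

$$D_{\mathcal Q}(p,q)=h(p)-h(q)-g'(q;p-q)=h(p)-g(p)+D_g(p,q). \tag{3.8}$$

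*Moreover $D_{\mathcal Q}(p,q)\ge D_\phi(p,q)$. Equality holds if $t\mapsto\phi(q+t(p-q))$ is differentiable at $0$ or has right derivative $-\infty$ there, and in particular if $q\in\mathcal Q$.*

*Proof.* Put $d=p-q$ and $e(v)=g(q)+g^*(v)-\langle v,q\rangle$. Let $r\in\mathcal Q$ and $v=\nabla h(r)$. Since $g(q)=h(q)$, equation (3.6) gives

$$D_\phi(q,r)=e(v)\ge0,\qquad D_\phi(p,r)=h(p)-h(q)-\langle v,d\rangle+e(v).$$

So the infimum in (3.3) is within $\epsilon$ of $h(p)-h(q)-s(\epsilon)$, where

$$s(\epsilon)=\sup\{\langle v,d\rangle\mid v\in V,\ e(v)<\epsilon\}.$$

Let $\sigma(\epsilon)=\sup\{\langle v,d\rangle\mid v\in\mathbb R^m,\ e(v)\le\epsilon\}$. By (3.7) we have $\sigma(\epsilon/2)\le s(\epsilon)\le\sigma(\epsilon)$. By Proposition 2.1(e), $\sigma(\epsilon)\to g'(q;d)$. This proves (3.8).

Since $g\le h$ with equality at $q$, we have $g'(q;\cdot)\le h'(q;\cdot)$. Consequently

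$$-h'(q;-d)\le-g'(q;-d)\le g'(q;d)\le h'(q;d). \tag{3.9}$$

The last inequality gives $D_{\mathcal Q}\ge D_\phi$. In both of the stated cases, (3.9) forces $g'(q;d)=h'(q;d)$. □

**Lemma 3.5.** *Let $q_\star$ minimize $h$ over $\mathcal P$. Then $q_\star\in\widehat{\mathcal Q}$ and*

$$D_{\mathcal Q}(p_0,q_\star)=h(p_0)-h(q_\star)=\min_{q\in\widehat{\mathcal Q}}D_{\mathcal Q}(p_0,q). \tag{3.10}$$

*If $\mathcal P$ meets $\Delta^\circ$, then $q_\star\in\mathcal Q$. If $\mathcal P$ meets $\Delta^\circ$ or $\phi$ is strictly convex on $\Delta$, then the minimum in (3.10) is attained only at $q_\star$.*

*Proof.* For $x\in p_0+K$ we have $x+K\subset p_0+K$, so $g(x)\ge g(p_0)$. Thus

$$g(p_0)\le g(q_\star)\le h(q_\star)=g(p_0),$$

and $q_\star\in\widehat{\mathcal Q}$. The same lower bound and convexity show that $g$ is constant on $[p_0,q_\star]$. Hence $D_g(p_0,q_\star)=0$, and (3.10) follows from (3.8).

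Suppose $a\in\mathcal P\cap\Delta^\circ$. If $q_\star$ were a boundary point, Proposition 2.1(a) and (d) would show that $h$ decreases strictly as one starts from $q_\star$ toward $a$. So $q_\star\in\Delta^\circ$, and therefore $q_\star\in\mathcal Q$.

Now let $r$ attain the minimum in (3.10). Then $D_g(p_0,r)=0$, so $g$ is affine on $[p_0,r]$. Since $(q_\star-p_0)/2\in K$,

$$\frac{h(q_\star)+h(r)}2=\frac{g(p_0)+g(r)}2=g\Big(\frac{p_0+r}2\Big)\le h\Big(\frac{q_\star+r}2\Big).$$

Thus $h$ is affine on $[q_\star,r]$. This forces $r=q_\star$ if $\phi$ is strictly convex on $\Delta$. It also does so if $q_\star\in\Delta^\circ$, because $\phi$ is strictly convex on $\Delta^\circ$. □

*Proof of Proposition 3.2.* A point satisfying (3) exists because $h$ has compact level sets. Since $K$ is a subspace, $g$ is invariant under translation by $K$. In particular $g=g(p_0)$ on $\mathcal P$, and Lemma 3.3 shows that (1) and (3) are equivalent.

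Assume (1), and let $p\in\mathcal P$ and $q\in\widehat{\mathcal Q}$. Invariance gives $D_g(p,q_\star)=0$ and $D_g(q_\star,q)=D_g(p,q)$. By (3.8),

$$D_{\mathcal Q}(p,q_\star)=h(p)-g(p),\qquad D_{\mathcal Q}(q_\star,q)=D_g(p,q).$$

The sum is $D_{\mathcal Q}(p,q)$, which proves (2).

Assume (2). Taking $p=p_0$ and $q\in\mathcal Q$, and using Lemma 3.4 and (3.6), we obtain

$$D_{\mathcal Q}(p_0,q_\star)=h(p_0)-h(q_\star)-\langle v,p_0-q_\star\rangle\qquad\text{for all }v\in V.$$

The left side does not depend on $v$, and $V$ is a neighborhood of $0$ in $K^\perp$. Hence $p_0-q_\star\in K$, which gives (1). The remaining assertions follow from Lemma 3.5. □

Strict convexity is necessary for uniqueness to hold for all data. Suppose $\phi$ is affine on a nondegenerate segment $[p_0,r]$, and let $F$ be the identity. Then $g=h$, $\widehat{\mathcal Q}=\Delta$ and $D_{\mathcal Q}=D_\phi$, so both $p_0$ and $r$ satisfy (4).

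The same lemmas remove the constraint qualification from the conic duality of Bauschke (2003).

**Proposition 3.6.** *In Definition 3.1 let $K$ be any closed convex cone, and suppose that $\phi$ is strictly convex on $\Delta$ or that $\mathcal P$ meets $\Delta^\circ$. Then (3) and (4) have the same unique solution $q_\star$. It is the only $q\in\mathcal P\cap\widehat{\mathcal Q}$ satisfying*

$$D_\phi(p_0,q_0)=D_{\mathcal Q}(p_0,q)+D_\phi(q,q_0). \tag{3.11}$$

*Proof.* A solution of (3) exists by compactness. Lemma 3.5 gives the first assertion and shows that $q_\star$ satisfies (3.11). If $q\in\mathcal P\cap\widehat{\mathcal Q}$ satisfies (3.11), then (3.10) gives $h(q)\le h(q_\star)$, so $q=q_\star$. □

## IV. The Classical Form of Duality

The theorem of Della Pietra et al. (2001) uses a distance that does not depend on the family, and it uses the Euclidean closure $\overline{\mathcal Q}$. We determine separately when each is possible, and then combine the answers.

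### A. A Single Extension

**Proposition 4.1.** *For a Legendre function $\phi$ the following are equivalent.*

(a) *$\phi$ is hereditarily smooth.*

(b) *$D_{\mathcal Q}=D_\phi$ on $\Delta\times\widehat{\mathcal Q}$ for every $q_0\in\Delta^\circ$ and every closed convex cone $K$.*

(c) *There is a function $E:\Delta\times\Delta\to[0,\infty]$ such that, for all $p_0\in\Delta$, $q_0\in\Delta^\circ$ and $F$, some $q_\star\in\mathcal P$ satisfies*

$$D_\phi(p,q_0)=E(p,q_\star)+D_\phi(q_\star,q_0)\qquad\text{for all }p\in\mathcal P. \tag{4.1}$$

*Proof.* Assume (a), and let $p\ne q$. The point $0$ is either interior to the domain of $t\mapsto\phi(q+t(p-q))$ or is its left endpoint. The function is differentiable there in the first case, and has right derivative $-\infty$ in the second. Lemma 3.4 now gives (b); for $p=q$ both sides vanish. Given (b), Proposition 3.2 yields (c) with $E=D_\phi$.

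Suppose (c) holds and (a) fails. By Proposition 2.1(a), there are $q\in\Delta$ and $d\ne0$ such that $f(t)=\phi(q+td)$ has a nondegenerate domain and $\partial f(0)$ is a nondegenerate interval. Choose $c_1\ne c_2$ in the interior of $\partial f(0)$. Proposition 2.3 provides $q_1,q_2\in\Delta^\circ$ with $\langle\nabla\phi(q_i),d\rangle=c_i$. For $t\ne0$ in the domain of $f$,

$$D_\phi(q+td,q_i)-D_\phi(q,q_i)=f(t)-f(0)-c_it>0.$$

Apply (c) with $p_0=q$, $q_0=q_i$ and $K=\mathbb Rd$. Since $E\ge0$, the point $q_\star$ minimizes $D_\phi(\cdot,q_i)$ on $\mathcal P$, so $q_\star=q$. Then $E(q+td,q)=f(t)-f(0)-c_it$ for both values of $i$, a contradiction. □

As an example, take

$$\phi(x,y)=\tfrac12(x^2+y^2)-(xy)^{1/3}\quad\text{on }[0,\infty)^2.$$

This function is continuous and strictly convex on a polyhedral domain, and it satisfies A2. It is Legendre because the two partial derivatives of $(xy)^{1/3}$ have product $(xy)^{-1/3}/9$, which tends to infinity at the boundary. On the edge $y=0$ it equals $x^2/2$, which has a finite slope at the endpoint $0$. So no extension of its distance satisfies the Pythagorean equality for all data.

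Proposition 3.2 nevertheless applies. With the constraint $y=0$ and $\partial_x\phi(q_0)=c<0$, the solution is the origin, and $D_{\mathcal Q}((x,0),0)=x^2/2-cx$. The term $-cx$ plays the role of the correction that Csiszár and Matúš (2012) introduce for separable functions lacking essential smoothness.

### B. The Euclidean Closure

We use one condition on the function and one on its domain.

**(U)** For every $d$, the map $q\mapsto\phi'(q;d)$ is upper semicontinuous on $\Delta$.

**(P)** Whenever $q,q+d\in\Delta$, there is $s>0$ such that $x+sd\in\Delta$ for all $x\in\Delta$ sufficiently close to $q$.

Open convex sets, half-spaces and strictly convex sets have property (P). It is preserved by products and finite intersections, so polyhedra have it too.

**Proposition 4.2.** *Let $\phi$ be Legendre. Then $\overline{\mathcal Q}\cap\Delta\subset\widehat{\mathcal Q}$ for all $q_0\in\Delta^\circ$ and $F$ if and only if (U) holds. Condition (U) implies (P), and is equivalent to (P) when $\phi$ is continuous on $\Delta$. If $\phi$ is strictly convex on $\Delta$, the reverse inclusion $\widehat{\mathcal Q}\subset\overline{\mathcal Q}\cap\Delta$ always holds.*

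We need two lemmas. The first turns the inclusion of closures into a uniform estimate near a segment. The second supplies paths in $\widehat{\mathcal Q}$.

**Lemma 4.3.** *Let $\phi$ be Legendre, and suppose $\overline{\mathcal Q}\cap\Delta\subset\widehat{\mathcal Q}$ for all $q_0\in\Delta^\circ$ and $F$. Let $q\in\Delta$, $d\ne0$ and $f(t)=\phi(q+td)$. Let $s>0$ be interior to the domain of $f$, and let $c$ be a real number exceeding the right derivative $f'_+(s)$. Then for all $x\in\Delta$ sufficiently close to $q$,*

$$\phi(x+td)\le\phi(x)+ct\qquad(0\le t\le s). \tag{4.2}$$

*Proof.* If $c\ge\phi^\infty(d)$, this follows from Proposition 2.1(f). Otherwise Proposition 2.3 gives $q_0\in\Delta^\circ$ with $\langle\nabla\phi(q_0),d\rangle=c$. Take $K=\mathbb Rd$. Then $\mathcal Q$ is the zero set of $\langle\nabla h,d\rangle$ in $\Delta^\circ$, and (4.2) says that $h(x+td)\le h(x)$.

On the segment $S=[q,q+sd]$ we have $h'(\cdot\,;d)<0$. So $S$ misses $\widehat{\mathcal Q}$ by Lemma 3.3, and it misses $\overline{\mathcal Q}$ by hypothesis. Choose an open ball $B$ about $0$ such that $T=S+B$ misses $\overline{\mathcal Q}$. The continuous function $\langle\nabla h,d\rangle$ has no zero on the convex set $T\cap\Delta^\circ$, so its sign there is constant.

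For small $\alpha>0$, the points

$$x_\alpha=(1-\alpha)q+\alpha q_0,\qquad y_\alpha=(1-\alpha)(q+sd)+\alpha q_0$$

lie in $T\cap\Delta^\circ$, and $y_\alpha-x_\alpha$ is a positive multiple of $d$. Since $h(q+sd)<h(q)$, Proposition 2.1(d) gives $h(y_\alpha)<h(x_\alpha)$ for small $\alpha$. The sign is therefore negative.

Let $x\in(q+B)\cap\Delta^\circ$, so that $[x,x+sd]\subset T$. If this segment left $\Delta^\circ$, then $\langle\nabla h,d\rangle$ would tend to $+\infty$ on approaching its first boundary point, by Proposition 2.1(a). This is impossible. Hence the segment stays in $\Delta^\circ$, and $h(x+td)\le h(x)$ for $0\le t\le s$.

For general $x\in(q+B)\cap\Delta$, apply this inequality to $(1-\alpha)x+\alpha q_0$ and let $\alpha\downarrow0$. Use lower semicontinuity on the left and Proposition 2.1(d) on the right. □

**Lemma 4.4.** *Let $\phi$ be Legendre and strictly convex on $\Delta$, and let $K$ be a subspace. For $p\in\Delta$, let $\pi(p)\in\widehat{\mathcal Q}$ be the minimizer of $h$ on $p+K$. Then $\pi$ is continuous on every segment in $\Delta$.*

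*Proof.* If $p_k\to p$ within such a segment, then $h(\pi(p_k))=g(p_k)\to g(p)$ by Proposition 2.1(d). So the points $\pi(p_k)$ are bounded. Each limit point $r$ lies in $p+K$ and satisfies $h(r)\le g(p)$. Therefore $r=\pi(p)$. □

*Proof of Proposition 4.2.* Assume (U), and let $q_k\in\mathcal Q$ converge to $q\in\Delta$. For $d\in K$ we have $h'(q;d)\ge\limsup_k h'(q_k;d)=0$. So $q$ minimizes $h$ on $q+K$, and $q\in\widehat{\mathcal Q}$.

Conversely, assume the inclusion for all data, and let $\phi'(q;d)<c<\infty$ with $d\ne0$. Then $f(t)=\phi(q+td)$ is finite for small $t>0$. The right derivative of a closed convex function is right continuous (Rockafellar, 1970, Theorem 24.1), so $f'_+(s)<c$ for small $s>0$. Lemma 4.3 gives $\phi'(x;d)\le c$ for $x\in\Delta$ near $q$. This proves (U). If $q,q+d\in\Delta$ and $d\neq0$, the same lemma with $s=1/2$ shows that $x+d/2\in\Delta$ for $x\in\Delta$ near $q$. This proves (P).

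Now assume (P) and continuity. We argue as in Lemma 1 of Tseng and Bertsekas (1991). There is nothing to prove if $\phi'(q;d)=\infty$. Otherwise, (P) shows that for each small $t>0$ we have $x+td\in\Delta$ for $x\in\Delta$ near $q$. Hence

$$\limsup_{x\to q}\phi'(x;d)\le\lim_{x\to q}\frac{\phi(x+td)-\phi(x)}t=\frac{\phi(q+td)-\phi(q)}t.$$

Letting $t\downarrow0$ gives (U).

Finally, let $\phi$ be strictly convex on $\Delta$ and let $q\in\widehat{\mathcal Q}$. For $0<t\le1$ the point $\pi((1-t)q+tq_0)$ belongs to $\mathcal Q$ by Lemma 3.5. By Lemma 4.4 it tends to $\pi(q)=q$ as $t\downarrow0$. □

### C. The Exact Scope of the Classical Theorem

Let $D:\Delta\times\Delta\to[0,\infty]$ be an extension of the Bregman distance. We say that *classical duality* holds for $D$ and the data $(p_0,q_0,F)$ if some $q_\star\in\Delta$ has the following four properties, and no other point of $\Delta$ has any of them:

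(1′) $q_\star\in\mathcal P\cap\overline{\mathcal Q}$;

(2′) $D(p,q)=D(p,q_\star)+D(q_\star,q)$ for all $p\in\mathcal P$ and $q\in\overline{\mathcal Q}\cap\Delta$;

(3′) $q_\star$ minimizes $D(\cdot,q_0)$ over $\mathcal P$;

(4′) $q_\star$ minimizes $D(p_0,\cdot)$ over $\overline{\mathcal Q}\cap\Delta$.

This is the conclusion of Proposition 3.2 of Della Pietra et al. (2001). For the radial extension we also allow a boundary point $q_0$, taking $\mathcal Q$ to be the set of points $\mathcal L_\phi(q_0,F\lambda)$ defined by (2.2).

**Proposition 4.5.** *Let $\phi$ be Legendre.*

(a) *Classical duality holds for the radial extension, for all $F$ and all $p_0,q_0\in\Delta$ with $D_\phi(p_0,q_0)<\infty$, if and only if $\phi$ is hereditarily Legendre and satisfies (U). When $\phi$ is continuous on $\Delta$, (U) may be replaced by (P).*

(b) *Suppose classical duality holds for some extension $D$ and all data with $q_0\in\Delta^\circ$. Then $\phi$ is hereditarily smooth, and (U) and (P) hold. If A2 also holds, then $\phi$ is hereditarily Legendre.*

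*Proof.* We begin with (b). Property (2′) with $q=q_0$ is (4.1), so $\phi$ is hereditarily smooth. Given $q\in\overline{\mathcal Q}\cap\Delta$, take $p_0=q$. Then $q$ satisfies (1′), hence (3′), so $q\in\widehat{\mathcal Q}$. Proposition 4.2 gives (U) and (P).

Suppose that A2 holds and that $\phi$ is affine on $[q,q+d]$ with $d\ne0$. Since $\nabla\phi$ maps onto $\mathbb R^m$, we can choose $q_0$ with $\langle\nabla\phi(q_0),d\rangle=\phi(q+d)-\phi(q)$. For $p_0=q$ and $K=\mathbb Rd$, every point of the segment satisfies (3′). This contradiction shows that $\phi$ is strictly convex on $\Delta$.

For necessity in (a), only strict convexity remains to be shown. Take $q_0\in\Delta^\circ$ and let $F$ be the identity, so that $\overline{\mathcal Q}\cap\Delta=\Delta$. Uniqueness in (4′) says that $D_\phi(p_0,q)=0$ only when $q=p_0$. As $p_0$ is arbitrary, this is strict convexity.

For sufficiency, first let $q_0\in\Delta^\circ$. Propositions 4.1 and 4.2 give $D_{\mathcal Q}=D_\phi$ and $\widehat{\mathcal Q}=\overline{\mathcal Q}\cap\Delta$, so Proposition 3.2 applies. It remains to exclude other solutions $r\in\Delta$ of (2′). Taking $p=q=q_\star$ gives $0=D_\phi(q_\star,r)+D_\phi(r,q_\star)$, so $r=q_\star$.

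Now let $q_0$ be a boundary point, and put $G=G_{q_0}$. By Proposition 2.5, $p_0\in G$, and $D_\phi(p,q)=\infty$ whenever $q\in G$ and $p\notin G$. Thus $\mathcal Q$ is the model family of $\phi_G$ for the features restricted to $\operatorname{aff}G$, and

$$\overline{\mathcal Q}\cap\Delta\subset\operatorname{aff}G\cap\Delta=G.$$

The function $\phi_G$ inherits both hypotheses, and $q_0$ is in the relative interior of $G$. So classical duality holds within $G$, trivially if $G$ is a point. A point $p\in\mathcal P\setminus G$ makes both sides of (2′) infinite and cannot solve (3′). Uniqueness in (2′) follows as before. □

If $\Delta$ is open, every Legendre function is continuous on $\Delta$ and hereditarily Legendre, and (P) holds. By Proposition 2.6, part (a) therefore contains the original theorem.

It also covers every Legendre function of the form $\sum_j\phi_j(\langle a_j,p\rangle+b_j)$, with finitely many Legendre functions $\phi_j$ on $\mathbb R$. On a line each term is Legendre or constant, the sum is continuous on its domain, and that domain is a finite intersection of open or closed half-spaces. This class includes the Kullback-Leibler divergence.

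The function $\operatorname{tr}(p\log p)$ on positive semidefinite matrices restricts on each face to the same function in lower order, so it is hereditarily Legendre. Propositions 3.2 and 4.1 thus give Pythagorean and projection theorems of the kind proved by Weis (2014a).

Property (P) also decides whether an iterative algorithm can be judged by its constraint residuals.

**Proposition 4.6.** *Let $\phi$ be Legendre, and strictly convex and continuous on $\Delta$. Then (P) holds if and only if, for all data with $q_0\in\Delta^\circ$, every sequence $q_k\in\widehat{\mathcal Q}$ with $F^\top q_k\to F^\top p_0$ converges to $q_\star$.*

*Proof.* Assume (P), and suppose $|q_k-q_\star|\ge\delta>0$ along a subsequence. Decrease $\delta$ so that $\phi$ is bounded on $N=\{x\in\Delta\mid|x-q_\star|\le\delta\}$. Since $\phi$ is closed, $N$ is compact.

By Lemma 4.4, the path $\pi([q_\star,q_k])$ contains a point $r_k$ with $|r_k-q_\star|=\delta$. It satisfies $r_k\in\widehat{\mathcal Q}\subset\overline{\mathcal Q}$ and $F^\top r_k\in[F^\top p_0,F^\top q_k]$. Any limit point of $r_k$ lies in $\mathcal P\cap\overline{\mathcal Q}$ and differs from $q_\star$. This contradicts Propositions 3.2 and 4.2.

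If (P) fails, some family contains a sequence converging to a point $p_0\in\Delta\setminus\widehat{\mathcal Q}$. For this $p_0$ the residuals tend to zero, but the limit is not $q_\star$. □

## V. Admissible Domains

We now show that the hereditary condition places no restriction on the domain. Any closed convex function can be approximated by hereditarily Legendre functions with the same domain.

Let $Z$ be a standard Gaussian vector in $\mathbb R^m$, and let $H$ be the Hilbert space of square integrable $\mathbb R^m$-valued functions of $Z$.

**Proposition 5.1.** *Let $\psi$ be closed, proper and convex, with a domain $\Delta$ that has nonempty interior. For $\epsilon>0$ define*

$$\phi(p)=\inf\Big\{\mathbb E\Big[\psi(Y)+\frac\epsilon2|Y-Z|^2\Big]\ \Big|\ Y\in H,\ \mathbb EY=p\Big\}. \tag{5.1}$$

*Then $\phi$ is hereditarily Legendre with domain $\Delta$, and*

$$\psi(p)+\frac\epsilon2|p|^2\ \le\ \phi(p)\ \le\ \psi(p)+\frac\epsilon2\big(|p|^2+m\big). \tag{5.2}$$

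*If $\psi=0$ on $\Delta$ and $\Delta$ has property (P), then $\phi$ is continuous on $\Delta$.*

*Proof.* Jensen's inequality gives the lower bound in (5.2), and the constant $Y=p$ gives the upper bound. So the domain is $\Delta$.

Write $J(Y)$ for the expectation in (5.1). Since $\psi$ has an affine minorant, $J$ has bounded level sets and, by Fatou's lemma, is lower semicontinuous. It is strictly convex on its domain. Its level sets are therefore weakly compact, and the infimum is attained for $p\in\Delta$. The level sets of $\phi$ are their images under $Y\mapsto\mathbb EY$, so $\phi$ is closed. Distinct means have distinct minimizers, so $\phi$ is strictly convex on $\Delta$.

Let $G$ be a face of positive dimension. We claim that if $Y\in\Delta$ almost surely and $\mathbb EY\in G$, then $Y\in G$ almost surely. Recall that the mean of an integrable random vector with values in a convex subset of $\mathbb R^m$ belongs to that subset. The set $\Delta\setminus G$ is convex because $G$ is a face. If the event $Y\notin G$ had positive probability, the conditional mean on that event would lie in $\Delta\setminus G$. Then $\mathbb EY$ would be a convex combination of points of $\Delta$ giving positive weight to a point outside $G$, which is impossible.

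It follows that $\phi_G$ is given by (5.1) with $\psi$ replaced by $\psi_G$, extended by $\infty$ outside $\operatorname{aff}G$. Let

$$R(z)=\arg\min_y\Big(\psi_G(y)+\frac\epsilon2|y-z|^2\Big).$$

This proximal map is 1-Lipschitz, and $R(z)=y$ if and only if $\epsilon(z-y)\in\partial\psi_G(y)$.

Suppose $v$ and $v'$ are subgradients of $\phi_G$ at $p$, both parallel to $G$, and let $Y$ attain (5.1) at $p$. The subgradient inequality shows that $Y$ minimizes

$$\mathbb E\Big[\psi_G(Y)+\frac\epsilon2|Y-Z|^2-\langle v,Y\rangle\Big]$$

over all of $H$. Pointwise minimization gives $Y=R(Z+v/\epsilon)$ almost surely, and the same holds with $v'$. Since $R$ is continuous and $Z$ has full support, $R$ is invariant under translation by $(v-v')/\epsilon$.

Fix $z$, and put $y=R(z)$ and $u=\epsilon(z-y)$. Then $u+k(v-v')\in\partial\psi_G(y)$ for every integer $k$. That is,

$$\psi(x)\ge\psi(y)+\langle u,x-y\rangle+k\langle v-v',x-y\rangle\qquad(x\in G,\ k\in\mathbb Z).$$

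Thus $v-v'$ is orthogonal to $G-y$, and so $v=v'$. By Propositions 2.1(a) and 2.5, $\phi$ is hereditarily Legendre.

For the last assertion, we first note that (P) holds with any prescribed $s\in(0,1)$. Apply (P) in the direction $d$ at each point of $[q,q+sd]$. Compactness gives one step length that is valid throughout a neighborhood of this segment. Finitely many steps then carry any $x\in\Delta$ near $q$ to $x+sd$ within $\Delta$.

Now let $Y$ attain (5.1) at $p$, and let $Y'$ be its conditional expectation on a finite partition. Then $Y'$ takes finitely many values, all in $\Delta$, and has mean $p$. Fix $s\in(0,1)$. For $x\in\Delta$ near $p$, the vector $x+s(Y'-p)$ takes values in $\Delta$ and has mean $x$. Hence

$$\limsup_{x\to p}\phi(x)\le\frac\epsilon2\,\mathbb E\,|p+s(Y'-p)-Z|^2.$$

Let $s\uparrow1$, and refine the partition so that $Y'\to Y$ in $H$. The right side tends to $\phi(p)$. Since $\phi$ is closed, it is continuous on $\Delta$. □

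**Proposition 5.2.** *Let $\Delta$ be closed and convex with nonempty interior. There is a Legendre function with domain $\Delta$, and an extension of its distance for which classical duality holds for all data with $q_0\in\Delta^\circ$, if and only if $\Delta$ has property (P). If $\Delta$ is a pointed cone, this happens exactly when $\Delta$ is polyhedral.*

*Proof.* Necessity is Proposition 4.5(b). For sufficiency, apply Proposition 5.1 to the indicator function of $\Delta$, and then use Proposition 4.5(a).

Polyhedra have property (P). A pointed closed cone that is not polyhedral has infinitely many extreme rays. So there are unit generators $q_k$ of extreme rays converging to some $q\in\Delta$, with $q_k\ne q$. Property (P) with $d=-q$ would give $q_k-sq\in\Delta$ for some $s>0$ and all large $k$. Since $q_k=sq+(q_k-sq)$, extremality would force $q_k=q$, a contradiction. □

In particular, classical duality fails for every Legendre function whose domain is the cone of positive semidefinite matrices of order at least two. On this cone, the discrepancy between closures that Weis and Knauf (2012) found for the von Neumann entropy cannot be avoided by choosing another entropy.

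## VI. Conclusion

Proposition 3.2 establishes duality, including boundary solutions, for every Legendre function that is strictly convex on its domain. Assumptions A2–A5 are not needed, and neither is a constraint qualification. Two separate conditions govern the passage to the classical statement. Essential smoothness on lines makes the boundary distance independent of the family. Upper semicontinuity of directional derivatives makes the closure Euclidean. The first can be arranged on any closed convex domain, while both can be arranged exactly on those with property (P).

The arguments use finite dimensionality, through compact level sets and the decomposition of a convex set into relative interiors of faces. They do not address the infinite-dimensional setting of Csiszár and Matúš (2012).
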